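# Generic Exactness of the Intersection and Sum Rules for Parameter-Dependent Objects in Separable Asplund Spaces

Claude

*Autonomous unpublished manuscript*

The calculus of Mordukhovich and Wang for moving objects consists of upper estimates written in terms of extended normals. We ask how far these estimates can be improved. For continuously moving closed sets in a separable Asplund space, extended and basic normals agree at all points once a meager set of parameters is removed. Outside a meager set of parameters and translations, the intersection rule is an equality wherever its assumptions hold, with no regularity of the sets. So is the subdifferential sum rule with one locally Lipschitzian summand. Separability cannot be dropped, and in $\mathbb R^n$, $n\ge2$, any meager set can lie among the exceptional translations. For Lipschitzian functions on $\mathbb R^n$ we prove a lower estimate valid for almost all translations and points. It is attained by a function on the plane whose sum rule is exact everywhere for a residual set of translations and nowhere for almost every translation.

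*Keywords:* Variational analysis; Moving sets; Extended normals; Calculus rules; Measure and category

*Mathematics Subject Classification:* Primary: 49J52, 49J53; Secondary: 54E52

## 1 Introduction

The rules of nonconvex generalized differentiation are mostly inclusions. They estimate normals to an intersection, or subgradients of a sum, from above. The standard criteria for equality require smoothness or regularity of the data; see [5, 12, 16]. When the data depend on a parameter, the estimates become larger still, because the basic normal cone gives way to the *extended* one, which also collects normals from nearby parameters. This cone was used in [1, 14], and Mordukhovich and Wang [15] built a full calculus for it. Agreement of the two cones, called *normal semicontinuity*, can fail and is usually imposed as an extra hypothesis; see [13, Subsection 5.3.3].

The closest earlier genericity results are of two kinds. For semialgebraic data, generic continuity of set-valued mappings and generic transversality are treated in [6, 8]. Borwein, Moors and Wang [4] describe subdifferentials of generic members of spaces of Lipschitzian functions. Here the data are prescribed and need not be tame, and only a parameter or a translation is generic. We know of no earlier equality rules in this setting.

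Our results are as follows.

1. For continuously moving closed sets in a separable Asplund space, the extended notions of [15] reduce to the basic ones at all points, for a residual set of parameters (Theorem 3.2).
2. In the same setting, the intersection rule of [15] is an *equality* for a residual set of parameters and translations, wherever its assumptions hold (Theorem 4.1). Sum and chain rules with a locally Lipschitzian outer function behave likewise (Corollary 4.2). Thus their right-hand sides are generically unimprovable for each choice of data.
3. The class of meager sets cannot be replaced by a smaller one in $\mathbb R^n$, $n\ge2$ (Theorem 4.3). In a nonseparable Hilbert space, every translation can be exceptional (Example 4.4).
4. For locally Lipschitzian functions on $\mathbb R^n$, a specific part of the sum of subdifferentials is attained for almost all translations and points (Theorem 5.2). This gives equality almost everywhere in Clarke's sum rule, and in the basic sum rule if $n=1$. For $n\ge2$ the lower estimate is sharp, and the basic sum rule can be strict at *every* point for almost every translation (Theorem 5.4).

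We make no claim about those rules of [15] that involve unions over intermediate points.

Section 2 collects definitions and quoted results. Section 3 compares extended and basic constructions, Section 4 deals with generic equalities, and Section 5 with almost all parameters.

Throughout, $T$ is a metric space and $X$ is an Asplund space, so that $X^*$ is separable whenever $X$ is. The closed ball with center $x$ and radius $\rho$ is $B_\rho(x)$, and $B^*$ is the dual unit ball. A set is *residual* if its complement is meager. Residual subsets of complete spaces are dense.

## 2 Basic Definitions and Preliminaries

The *Fréchet normal cone* $\hat N(x;\Omega)$ at $x\in\Omega$ consists of all $x^*\in X^*$ with $\langle x^*,u-x\rangle\le o(\|u-x\|)$ for $u\in\Omega$. It is empty if $x\notin\Omega$. Let $\{\Omega_t\}_{t\in T}$ be a family of closed subsets of $X=X_1\times\dots\times X_p$, and let $\bar x\in\Omega_{\bar t}$.

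**Definition 2.1 (normal sequences and their types).** A NORMAL SEQUENCE at $(\bar t,\bar x)$ with limit $x^*$ is a sequence $(t_k,x_k,x_k^*)$ such that
$$t_k\to\bar t,\qquad x_k\to\bar x,\qquad x_k^*\in\hat N(x_k;\Omega_{t_k}),\qquad x_k^*\xrightarrow{w^*}x^*.$$
It is FROZEN if $t_k\equiv\bar t$. It has TYPE $(x^*,d)\in X^*\times\mathbb R^p$ if $\|x_{i,k}^*-x_i^*\|\to d_i$ for $i=1,\dots,p$.

Every normal sequence has a subsequence with a type. The notions of [15] depend only on the set of types:

- The *extended normal cone* $\bar N(\bar x;\Omega_{\bar t})$ consists of the $x^*$ occurring in types.
- For graphs of mappings $F_t\colon X_1\rightrightarrows X_2$, a vector $x^*$ belongs to the *extended normal coderivative* at $y^*$ if some $((x^*,-y^*),d)$ is a type. It belongs to the *extended mixed coderivative* if one can take $d_2=0$.
- The family is *PESNC* (partially extendedly sequentially normally compact) with respect to $I\subset\{1,\dots,p\}$ if each type $(0,d)$ with $d_i=0$ for $i\notin I$ has $d=0$. It is *strongly PESNC* with respect to $I$ if each type $(0,d)$ has $d_i=0$ for $i\in I$.

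Frozen sequences give the corresponding *basic* notions of [12], in particular the cone $N(\bar x;\Omega_{\bar t})$. For lower semicontinuous (l.s.c.) functions, the subdifferentials $\hat\partial$, $\partial$, $\bar\partial$ consist of those $x^*$ for which $(x^*,-1)$ lies in the cone $\hat N$, $N$, $\bar N$ to the epigraph. The set $\partial f(x)$ is formed by the weak* limits of $x_k^*\in\hat\partial f(x_k)$ with $x_k\to x$ and $f(x_k)\to f(x)$.

**Definition 2.2 (continuity of moving sets).** The family is CONTINUOUS AT $(\bar t,\bar x)$ if, for some $\rho>0$,
$$\operatorname{dist}(\bar x;\Omega_t)\to0\quad\text{and}\quad e_t:=\sup_{x\in\Omega_t\cap B_\rho(\bar x)}\operatorname{dist}(x;\Omega_{\bar t})\to0\quad\text{as }t\to\bar t. \tag{2.1}$$
It is continuous AROUND $(\bar t,\bar x)$ if it is continuous at all nearby pairs $(t,x)$ with $x\in\Omega_t$. It is CONTINUOUS if it is continuous at all pairs $(t,x)$ with $x\in\Omega_t$.

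Hausdorff continuous families, in particular constant ones, are continuous in this sense.

Besides Ekeland's variational principle, we use three known results.

**Fuzzy Sum Rule** [12, Theorem 2.33]. *Let $z$ be a local minimizer of a locally Lipschitzian function $\vartheta$ on a closed subset $A$ of an Asplund space. For each $\eta>0$ there are $z_1,z_2\in B_\eta(z)$ with $0\in\hat\partial\vartheta(z_1)+\hat N(z_2;A)+\eta B^*$.*

**Basic Sum and Chain Rule** [12, Theorems 3.36 and 3.41]. *Let $X,Y$ be Asplund. Let $\psi\colon X\to(-\infty,\infty]$ be l.s.c. and finite at $x$, let $\varphi\colon Y\to\mathbb R$ be locally Lipschitzian, and let $g\colon X\to Y$ be $C^1$. Then*
$$\partial(\psi+\varphi\circ g)(x)\subset\partial\psi(x)+\nabla g(x)^*\partial\varphi(g(x)). \tag{2.2}$$

**Extended Intersection Rule** [15, Theorem 4.2]. *Let $\{\Omega_{1,t}\}$ and $\{\Omega_{2,t}\}$ be families of closed subsets of $X$ with $\bar x\in\Omega_{1,\bar t}\cap\Omega_{2,\bar t}$, and let $I_1\cup I_2=\{1,\dots,p\}$. Assume at $(\bar t,\bar x)$ that:*

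*(A1) One family is PESNC with respect to $I_1$, and the other is strongly PESNC with respect to $I_2$.*

*(A2) If $(t_k,u_k,u_k^*)$ and $(t_k,v_k,v_k^*)$ are normal sequences for the two families and $\|u_k^*+v_k^*\|\to0$, then both limits are zero.*

*Then*
$$\bar N(\bar x;\Omega_{1,\bar t}\cap\Omega_{2,\bar t})\subset\bar N(\bar x;\Omega_{1,\bar t})+\bar N(\bar x;\Omega_{2,\bar t}). \tag{2.3}$$

## 3 Generic Coincidence of Extended and Basic Constructions

Fréchet normals persist under continuous motion. This fact is known in several forms (cf. [9] and [16, Exercise 6.18]), and we prove the version needed here.

**Lemma 3.1 (persistence of Fréchet normals).** *Let a family of closed subsets of $X$ be continuous at $(\bar t,\bar x)$, and let $x^*\in\hat N(\bar x;\Omega_{\bar t})$ and $\varepsilon>0$. For all $t$ near $\bar t$ there are $u\in\Omega_t$ and $u^*\in\hat N(u;\Omega_t)$ with $\|u-\bar x\|\le2\varepsilon$ and $\|u^*-x^*\|\le4\varepsilon$.*

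**Proof.** Take $\rho\le\varepsilon$ in (2.1) so small that $\langle x^*,x-\bar x\rangle\le\varepsilon\|x-\bar x\|$ on $\Omega_{\bar t}\cap B_{2\rho}(\bar x)$. If $e_t<\rho$, then on $\Omega_t\cap B_\rho(\bar x)$ we have
$$\vartheta(x):=2\varepsilon\|x-\bar x\|-\langle x^*,x-\bar x\rangle\ge\varepsilon\|x-\bar x\|-(\varepsilon+\|x^*\|)e_t. \tag{3.1}$$
Choose $z_t\in\Omega_t$ with $z_t\to\bar x$. Ekeland's principle gives $x_t\in\Omega_t\cap B_\rho(\bar x)$ that minimizes $\vartheta+\varepsilon\|\cdot-x_t\|$ on this set and satisfies $\vartheta(x_t)\le\vartheta(z_t)$. By (3.1), $x_t\to\bar x$. Hence $x_t$ is a local minimizer on $\Omega_t$ for $t$ near $\bar t$. All subgradients of the minimized convex function lie in $-x^*+3\varepsilon B^*$, so the fuzzy sum rule with $\eta=\varepsilon$ gives the result. $\triangle$

The next proof uses the category argument of Kuratowski and Fort [7]; see also [16, Theorem 5.55]. We apply it to a countable list of quantities that records both weak* limits and the failure of norm convergence.

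**Theorem 3.2 (generic freezing of the parameter).** *Let $X$ be a separable Asplund space and $\{\Omega_t\}_{t\in T}$ a family of closed subsets of $X$. There is a residual set $G\subset T$ with the following property. If $\bar t\in G$, $\bar x\in\Omega_{\bar t}$, and the family is continuous around $(\bar t,\bar x)$, then every type at $(\bar t,\bar x)$ is the type of a frozen sequence.*

*At all such pairs, $\bar N(\bar x;\Omega_{\bar t})=N(\bar x;\Omega_{\bar t})$, and the other extended notions of Section 2 agree with their basic counterparts.*

**Proof.** Fix norm dense sequences $\{z_m\}\subset X$ and $\{z_m^*\}\subset X^*$. Let $\theta\colon X\times X^*\to\mathbb R^{\mathbb N}$ be the norm continuous mapping with coordinates
$$\|x-z_m\|,\qquad\langle x^*,z_m\rangle,\qquad\|x_i^*-z_{i,m}^*\|\qquad(m\in\mathbb N,\ i=1,\dots,p). \tag{3.2}$$
Let $W$ be the largest open subset of $T\times X$ such that the family is continuous at each $(t,x)\in W$ with $x\in\Omega_t$. For $O$ in a countable base of $\mathbb R^{\mathbb N}$, put
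$$G_O:=\{t\mid\theta(x,x^*)\in O\text{ for some }x\text{ with }(t,x)\in W\text{ and some }x^*\in\hat N(x;\Omega_t)\}.$$
By Lemma 3.1 each $G_O$ is open, so its boundary is nowhere dense. Let $G$ be the complement of the union of these boundaries.

Take $(\bar t,\bar x)$ as in the statement and a normal sequence $(t_k,x_k,x_k^*)$ of type $(x^*,d)$. Since $\{x_k^*\}$ is bounded, we may assume that $\theta(x_k,x_k^*)$ converges to some $\xi$. If $O$ is a basic neighborhood of $\xi$, then $t_k\in G_O$ for large $k$. Thus $\bar t\in\operatorname{cl}G_O$, and so $\bar t\in G_O$ because $\bar t\in G$. Letting $O$ shrink, we obtain $u_k^*\in\hat N(u_k;\Omega_{\bar t})$ with $\theta(u_k,u_k^*)\to\xi$.

The first group of coordinates in (3.2) gives $\|u_k-z_m\|\to\|\bar x-z_m\|$ for all $m$, whence $u_k\to\bar x$. The third group shows that $\{u_k^*\}$ is bounded, and then the second gives $u_k^*\xrightarrow{w^*}x^*$. Finally,
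$$\lim_k\|u_{i,k}^*-z_{i,m}^*\|=\lim_k\|x_{i,k}^*-z_{i,m}^*\|\quad\text{for all }i,m.$$
Taking $z_m^*$ arbitrarily close to $x^*$ yields $\|u_{i,k}^*-x_i^*\|\to d_i$. $\triangle$

Continuity around the point cannot be replaced by closedness of the graph. For $t\in[0,1]$, let $\Omega_t=(-\infty,0]$ if $t$ is irrational, and add the point $1/q$ if $t$ is rational with reduced denominator $q$. The graph is closed, but $\bar N(0;\Omega_t)=\mathbb R$ and $N(0;\Omega_t)=\mathbb R_+$ for every $t$.

## 4 Generic Equalities in Calculus Rules

A normal to one set and a normal to another can be brought to the same base point by a small translation. We treat this translation as an additional parameter and then remove it by Theorem 3.2.

**Theorem 4.1 (generic equality in the intersection rule).** *Let $\{\Omega_{1,t}\}_{t\in T}$ and $\{\Omega_{2,t}\}_{t\in T}$ be continuous families of closed subsets of a separable Asplund space $X$. Put*
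$$\Lambda_{t,a}:=\Omega_{1,t}\cap(\Omega_{2,t}+a).$$
*There is a residual set $G\subset T\times X$ with the following property. Let $(\bar t,\bar a)\in G$, and let $\bar x\in\Lambda_{\bar t,\bar a}$ be any point such that $\{\Omega_{1,t}\}$ and $\{\Omega_{2,t}+\bar a\}$ satisfy (A1) and (A2) at $(\bar t,\bar x)$. Then*
$$\begin{aligned}N(\bar x;\Lambda_{\bar t,\bar a})=\bar N(\bar x;\Lambda_{\bar t,\bar a})&=\bar N(\bar x;\Omega_{1,\bar t})+\bar N(\bar x-\bar a;\Omega_{2,\bar t})\\&=N(\bar x;\Omega_{1,\bar t})+N(\bar x-\bar a;\Omega_{2,\bar t}),\end{aligned} \tag{4.1}$$
*where the extended cones are taken with respect to $t$.*

**Proof.** Theorem 3.2 provides residual sets $G_1,G_2\subset T$ for the two given families and $G_0\subset T\times X$ for the family $\{\Lambda_{t,a}\}$. Put $G:=G_0\cap((G_1\cap G_2)\times X)$, and fix $(\bar t,\bar a,\bar x)$ as in the statement. The first three steps verify the continuity of $\{\Lambda_{t,a}\}$ by a standard implicit multifunction argument; cf. [11].

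*Step 1.* There are $c\in(0,1)$ and $\rho>0$ such that
$$\|u^*+v^*\|\ge c\|u^*\|\quad\text{for }u^*\in\hat N(u;\Omega_{1,t}),\ v^*\in\hat N(v;\Omega_{2,t}+a) \tag{4.2}$$
whenever $t,a,u,v$ lie within $\rho$ of $\bar t,\bar a,\bar x,\bar x$, respectively.

Otherwise there are $(t_k,a_k,u_k,v_k)\to(\bar t,\bar a,\bar x,\bar x)$ and corresponding normals with $\|u_k^*\|=1$ and $\|u_k^*+v_k^*\|\to0$. Note that $v_k^*\in\hat N(v_k-a_k+\bar a;\Omega_{2,t_k}+\bar a)$. Pass to weak* convergent subsequences. Their limits vanish by (A2). The strong PESNC property makes the $I_2$-components of one sequence, and hence of both, tend to zero in norm. The PESNC property of the other family then gives $\|u_k^*\|\to0$, a contradiction.

*Step 2.* Let $t,a$ be as in Step 1, and let $u_0\in\Omega_{1,t}$ and $v_0\in\Omega_{2,t}+a$ lie within $c\rho/20$ of $\bar x$. Then
$$\operatorname{dist}(u_0;\Lambda_{t,a})\le(4/c)\|u_0-v_0\|. \tag{4.3}$$
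Indeed, Ekeland's principle gives $(u,v)\in\Omega_{1,t}\times(\Omega_{2,t}+a)$ with $\|u-u_0\|+\|v-v_0\|\le(4/c)\|u_0-v_0\|$ that minimizes
$$(u',v')\mapsto\|u'-v'\|+(c/4)\big(\|u'-u\|+\|v'-v\|\big)$$
on this product. Both $u$ and $v$ lie within $\rho/2$ of $\bar x$. If $u\ne v$, the fuzzy sum rule gives a unit vector $w^*$ and normals $u^*,v^*$ as in (4.2) with $\|u^*+w^*\|\le c/3$ and $\|v^*-w^*\|\le c/3$. Then
$$\|u^*+v^*\|\le2c/3<c(1-c/3)\le c\|u^*\|,$$
contrary to (4.2). Hence $u=v\in\Lambda_{t,a}$, which proves (4.3).

*Step 3.* Let $(t,a,x)$ be close to $(\bar t,\bar a,\bar x)$ with $x\in\Lambda_{t,a}$, and let $(s,b)\to(t,a)$. The distances from $x$ to $\Omega_{1,s}$ and to $\Omega_{2,s}+b$ tend to zero. By (4.3) at $(s,b)$, so does $\operatorname{dist}(x;\Lambda_{s,b})$. For points of $\Lambda_{s,b}$ in a small fixed ball about $x$, the distances to $\Omega_{1,t}$ and to $\Omega_{2,t}+a$ tend to zero uniformly. By (4.3) at $(t,a)$, so do their distances to $\Lambda_{t,a}$. Thus $\{\Lambda_{t,a}\}$ is continuous around $((\bar t,\bar a),\bar x)$.

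*Step 4.* Take $u^*\in N(\bar x;\Omega_{1,\bar t})$ and $v^*\in N(\bar x-\bar a;\Omega_{2,\bar t})$. They are weak* limits of $u_k^*\in\hat N(u_k;\Omega_{1,\bar t})$ and $v_k^*\in\hat N(v_k;\Omega_{2,\bar t})$, where $u_k\to\bar x$ and $v_k\to\bar x-\bar a$. Then $a_k:=u_k-v_k\to\bar a$ and
$$u_k^*+v_k^*\in\hat N(u_k;\Lambda_{\bar t,a_k}).$$
This is a normal sequence for the family indexed by $T\times X$. Since $(\bar t,\bar a)\in G_0$, Step 3 and Theorem 3.2 give $u^*+v^*\in N(\bar x;\Lambda_{\bar t,\bar a})$.

So the last set in (4.1) is contained in the first. The first is contained in the second by definition, and the second in the third by (2.3). The third equals the last because $\bar t\in G_1\cap G_2$. $\triangle$

The theorem has content already when $T$ is a single point. For arbitrary closed sets $\Omega_1,\Omega_2\subset\mathbb R^n$ and a residual set of $a$, the intersection rule for $\Omega_1$ and $\Omega_2+a$ is an equality at every common point $x$ where $N(x;\Omega_1)\cap(-N(x-a;\Omega_2))=\{0\}$.

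Theorem 3.2 has the following consequence for functions.

**Corollary 4.2 (generic equality in the sum and chain rules).** *Let $X$ be a separable Asplund space and $Y$ an Asplund space. Let $\psi\colon X\to(-\infty,\infty]$ be l.s.c., $\varphi\colon Y\to\mathbb R$ locally Lipschitzian, and $g\colon X\to Y$ of class $C^1$. Put $f_a:=\psi+\varphi(g(\cdot)-a)$. For a residual set of $a\in Y$,*
$$\partial f_a(x)=\bar\partial f_a(x)=\partial\psi(x)+\nabla g(x)^*\partial\varphi(g(x)-a)\quad\text{for all }x\in\operatorname{dom}\psi. \tag{4.4}$$

**Proof.** Locally, $f_a$ and $f_b$ differ by at most a constant times $\|a-b\|$. Hence the epigraphs form a continuous family, and Theorem 3.2 gives the first equality for a residual set of $a$.

By (2.2), it remains to show that the right-hand side of (4.4) lies in $\bar\partial f_a(x)$. This holds for every $a$. Represent $x^*\in\partial\psi(x)$ and $y^*\in\partial\varphi(g(x)-a)$ as weak* limits of $x_k^*\in\hat\partial\psi(x_k)$ and $y_k^*\in\hat\partial\varphi(y_k)$, where $x_k\to x$, $\psi(x_k)\to\psi(x)$, and $y_k\to g(x)-a$. Put $a_k:=g(x_k)-y_k\to a$. Then $f_{a_k}(x_k)\to f_a(x)$ and
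$$x_k^*+\nabla g(x_k)^*y_k^*\in\hat\partial f_{a_k}(x_k).$$
These vectors converge weak* to $x^*+\nabla g(x)^*y^*$. $\triangle$

From now on $g$ is the identity and both functions are locally Lipschitzian. Thus $f_a=\psi+\varphi(\cdot-a)$, and the rule under study is
$$\partial f_a(x)\subset\partial\psi(x)+\partial\varphi(x-a). \tag{4.5}$$
Call $a$ *exceptional* if (4.5) is strict at some $x$.

**Theorem 4.3 (every meager set can be exceptional).** *Let $n\ge2$, and let $M\subset\mathbb R^n$ be meager. There are Lipschitzian functions $\psi,\varphi$ on $\mathbb R^n$ for which every $a\in M$ is exceptional.*

**Proof.** Cover $M$ by nonempty compact nowhere dense sets $C_m$, $m\in\mathbb N$. Choose points $p_m$ at mutual distances at least $1$ such that the sets $p_m-C_m$ are also at mutual distances at least $1$. The union $Q$ of these sets is closed and nowhere dense. Put $\psi(x):=\frac1{16}\inf_m\|x-p_m\|$.

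With the standard basis $e_1,\dots,e_n$, define
$$v:=\tfrac18(e_1+e_2),\qquad K:=\{v\}\cup\bigcup_{i=1}^n[-e_i,e_i],$$
$$b(x):=\max\big\{0,\min\{1-\|x\|_\infty,\ \tfrac12+\langle v,x\rangle\}\big\}.$$
The function $b$ is $1$-Lipschitzian, vanishes off $[-1,1]^n$, and has $\nabla b(0)=v$. All its Fréchet subgradients lie in $K$. Indeed, inside the cube it is a minimum of affine functions with gradients $\pm e_i$ and $v$. At a boundary point with $x_i=\pm1$, it vanishes on the outer half-space, so each Fréchet subgradient is parallel to $e_i$.

Since $Q$ is nowhere dense, there are distinct points $c_j\notin Q$ with $\operatorname{dist}(c_j;Q)\to0$ that cluster at every point of $Q$. Choose $\ell_j\downarrow0$ so that the cubes $c_j+\ell_j[-1,1]^n$ are pairwise disjoint and $\ell_j\le\operatorname{dist}(\cdot;Q)^2$ on the $j$th cube. Put
$$\varphi(x):=\sup_j\ \ell_j\,b\big((x-c_j)/\ell_j\big).$$
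This function is $1$-Lipschitzian and satisfies $0\le\varphi\le\operatorname{dist}(\cdot;Q)^2$, so its derivative exists and vanishes on $Q$. Off $Q$ the cubes are locally finite. Consequently $\hat\partial\varphi\subset K$ everywhere, while $v\in\partial\varphi(y)$ for all $y\in Q$.

Let $a\in C_m$ and $x=p_m$. Then $v=0+v$ belongs to the right-hand side of (4.5). The elements of $\hat\partial f_a(x)$ have norm at most $1/16$. At other points near $x$, the Fréchet subgradients of $f_a$ lie in $K+\{w\mid\|w\|=1/16\}$. Neither of these two compact sets contains $v$, whose distance from $K\setminus\{v\}$ is $1/8$. Hence $v\notin\partial f_a(x)$. $\triangle$

**Example 4.4 (separability cannot be dropped).** Let $X$ be a Hilbert space with an uncountable orthonormal basis $\{e_\alpha\}$. Put
$$\psi(x):=\max\{1,\sup_\alpha\langle e_\alpha,x\rangle\},\qquad\varphi:=-\psi.$$
Given any $a=\sum a_\beta e_\beta$, choose $\alpha$ with $a_\alpha=0$ and let $x:=e_\alpha-\sum|a_\beta|e_\beta$. For $\|h\|<1$,
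$$\psi(x+h)=\psi(x-a+h)=1+\max\{0,\langle e_\alpha,h\rangle\}.$$
Thus $\partial f_a(x)=\{0\}$, while the right-hand side of (4.5) is $[0,e_\alpha]+\{0,-e_\alpha\}=[-e_\alpha,e_\alpha]$. Every $a\in X$ is exceptional.

## 5 Calculus for Almost All Parameters

When the parameter is random, or represents time, null sets matter more than meager ones. Let $X=\mathbb R^n$. The subdifferential of a locally Lipschitzian function is then locally bounded and has a closed graph. Together with (4.5) and the proof of Corollary 4.2, this gives
$$\bar\partial f_a(x)=\partial\psi(x)+\partial\varphi(x-a)\quad\text{for all }a,x. \tag{5.1}$$
So equality in (4.5) is the same as agreement of the extended and basic subdifferentials.

Let $\nabla_e\varphi(y)$ be the set of *essential limiting gradients*. It consists of all $v$ such that
$$\{z\in B_\varepsilon(y)\mid\nabla\varphi(z)\text{ exists and lies in }B_\varepsilon(v)\}$$
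has positive measure for every $\varepsilon>0$. Clearly $\nabla_e\varphi\subset\partial\varphi$. The graph of $\nabla_e\varphi$ is closed and contains $(z,\nabla\varphi(z))$ for almost all $z$. The Clarke subdifferential $\partial_C\varphi$ is the convex hull of limits of gradients taken outside any given null set [5, Theorem 2.5.1], and it contains $\partial\varphi$. Hence
$$\partial_C\varphi(y)=\operatorname{co}\nabla_e\varphi(y)=\operatorname{co}\partial\varphi(y). \tag{5.2}$$

The next lemma applies the convolution proof of Steinhaus' theorem twice. The set $E$ may be null.

**Lemma 5.1 (simultaneous approach to two sets).** *Let $E\subset\mathbb R^n$ be arbitrary and $F\subset\mathbb R^n$ Borel. Let $Q$ be the set of points all of whose neighborhoods meet $F$ in positive measure. For almost all $(x,y)\in(\operatorname{cl}E)\times Q$ there are $h_k\to0$ with $x+h_k\in E$ and $y+h_k\in F$.*

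**Proof.** Passing to a dense subset, assume that $E$ is countable. Fix an open ball $U$ with rational center and radius. Let $P:=U\cap\operatorname{cl}E$, and let $\chi$ be the characteristic function of the complement of $(E\cap U)-F$. Recall that the convolution of an integrable function with a bounded one is continuous.

For each $r>0$, the continuous function $x\mapsto\int_{F\cap B_r(0)}\chi(x-y)\,dy$ vanishes on $E\cap U$, and hence on $P$. By Fubini's theorem, the continuous function $y\mapsto\int_P\chi(x-y)\,dx$ vanishes almost everywhere on $F$, and hence everywhere on $Q$. Therefore $\chi(x-y)=0$ for almost all $(x,y)\in P\times Q$.

For such a pair, $x-y=x'-y'$ with $x'\in E\cap U$ and $y'\in F$. The vector $h:=x'-x=y'-y$ has norm at most $\operatorname{diam}U$. Discarding one null set for each $U$ completes the proof. $\triangle$

**Theorem 5.2 (lower estimate almost everywhere).** *Let $\psi,\varphi$ be locally Lipschitzian on $\mathbb R^n$. For almost every $a$ and almost every $x$,*
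$$\partial f_a(x)\supset\big[\partial\psi(x)+\nabla_e\varphi(x-a)\big]\cup\big[\nabla_e\psi(x)+\partial\varphi(x-a)\big]. \tag{5.3}$$

**Proof.** For each pair of rational open balls $U,V$, apply Lemma 5.1 to
$$E:=\{x\mid\hat\partial\psi(x)\cap U\ne\emptyset\},\qquad F:=\{y\mid\nabla\varphi(y)\text{ exists and lies in }V\}.$$
Let $(x,y)$ avoid all the resulting null sets, and put $a:=x-y$. Take $u\in\partial\psi(x)$ and $v\in\nabla_e\varphi(y)$. Whenever $u\in U$ and $v\in V$, we have $(x,y)\in(\operatorname{cl}E)\times Q$. So there are arbitrarily small $h$ for which
$$\hat\partial f_a(x+h)=\hat\partial\psi(x+h)+\nabla\varphi(y+h)$$
meets $U+V$. Shrinking $U$ and $V$ gives $u+v\in\partial f_a(x)$. The other half of (5.3) is symmetric. The change of variables $(x,y)\mapsto(x-y,x)$ preserves null sets, so Fubini's theorem finishes the proof. $\triangle$

**Corollary 5.3 (equalities almost everywhere).** *Let $\psi,\varphi$ be locally Lipschitzian on $\mathbb R^n$. For almost every $a$ and almost every $x$,*
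$$\partial_Cf_a(x)=\partial_C\psi(x)+\partial_C\varphi(x-a). \tag{5.4}$$
*If $n=1$, then (4.5) is also an equality for almost every $a$ and almost every $x$.*

**Proof.** For (5.4), take convex hulls in (4.5) and (5.3) and use (5.2).

The second assertion follows from (5.4), because a locally Lipschitzian $f$ on the line has $\partial f=\partial_Cf$ off a countable set (cf. [3, 10]). We recall why. If $\partial f(x)$ is not convex, it omits a rational $r$ lying strictly between its extreme values. Then $z\mapsto f(z)-rz$ has no local minimizer near $x$, and it is monotone on no neighborhood of $x$. So $x$ is one of its strict local maximizers, which form a countable set. $\triangle$

We now show that (5.3) cannot be improved when $n\ge2$. Lipschitzian functions on the plane with nonconvex subdifferentials on large sets go back to [2, 10]. Here we also need to control how the creases of a function meet those of its translates.

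**Theorem 5.4 (sharpness of the lower estimate).** *There is a Lipschitzian function $\varphi\colon\mathbb R^2\to\mathbb R$ such that, with $\psi=\varphi$, the following hold.*

*(i) $\bar\partial f_a(x)=\partial\varphi(x)+\partial\varphi(x-a)=[-2,2]^2$ for all $a$ and $x$.*

*(ii) For a residual set of $a$, $\partial f_a(x)=[-2,2]^2$ for every $x$.*

*(iii) For almost every $a$, $\partial f_a(x)\ne[-2,2]^2$ for every $x$. Moreover, for all but finitely many $x$, the set $\partial f_a(x)$ has measure zero and equals the right-hand side of (5.3).*

**Proof.** Put $d_i:=i/(1+|i|)$ for $i\in\mathbb Z$, and define the compact sets
$$D:=\{d_i\mid i\in\mathbb Z\}\cup\{-1,1\},\qquad\Gamma:=(D\times[-1,1])\cup([-1,1]\times D).$$
We construct $\varphi$ with
$$\partial\varphi(x)=\Gamma\quad\text{and}\quad\nabla_e\varphi(x)=D^2\quad\text{for all }x. \tag{5.5}$$

*Step 1: construction.* Starting from $\varphi_0=0$, we define piecewise affine functions $\varphi_k$ whose gradients have the form $(d_i,d_j)$. Suppose that $\varphi_{k-1}$ is affine with gradient $q=(d_i,d_j)$ on an open disc centered at $c$. Let $w$ run through the four vectors $(d_{i\pm1}-d_i,0)$ and $(0,d_{j\pm1}-d_j)$. An *insertion at $q$* is the passage to
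$$\varphi_k:=\varphi_{k-1}+\tau_k,\qquad\tau_k(x):=\max\big\{0,\ \eta+\min_w\langle w,x-c\rangle\big\}.$$
The support of the pyramid $\tau_k$ is a rectangle $R_k$ with sides parallel to the axes. It splits into four triangles on which $\varphi_k$ has the four neighboring gradients $q+w$. Choose $\eta>0$ so small that:

- $R_k$ lies in the disc and $\operatorname{diam}R_k\le2^{-k}$;
- the area of $R_k$ is at most $2^{-k}$ times that of each triangle created earlier.

Denote by $S_k$ the boundary of $R_k$ and by $K_k\subset\Gamma$ the cross $\bigcup_w[q,q+w]$.

Inside any open disc, finitely many successive insertions lead to an insertion at any prescribed $(d_i,d_j)$, since $\mathbb Z^2$ is connected by steps between neighbors. Do this in turn for every pair consisting of a rational disc and an index $(i,j)$. The functions $\varphi_k$ are $\sqrt2$-Lipschitzian, and $0\le\tau_k\le2^{-k}$. So they increase uniformly to a Lipschitzian function $\varphi$.

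*Step 2: subgradients at finite stages.* The function $\varphi_m$ is not affine near any point of $S_m$. By induction, all later rectangles miss $S_m$, and $\varphi_k=\varphi_m$ near $S_m$ for each $k\ge m$. In particular, the sets $S_m$ are pairwise disjoint.

Away from $S_1\cup\dots\cup S_k$, the function $\varphi_k$ is locally a minimum of finitely many affine functions with gradients in $D^2$. At $x\in S_m$, one of the functions $\max\{0,\eta+\langle w,\cdot-c\rangle\}$ from the $m$th insertion majorizes $\tau_m$ and agrees with it at $x$. Hence $\hat\partial\tau_m(x)\subset[0,w]$, with equality at the midpoint of the corresponding side. It follows that
$$\partial\varphi_k(x)\subset\begin{cases}K_m&\text{if }x\in S_m\text{ with }m\le k,\\ D^2&\text{otherwise.}\end{cases} \tag{5.6}$$

*Step 3: proof of (5.5).* Lemma 3.1, applied to epigraphs with $T=\{0\}\cup\{1/k\mid k\in\mathbb N\}$, yields the following principle. A Fréchet subgradient at $x$ of a uniform limit of continuous functions is a limit of Fréchet subgradients of those functions at points tending to $x$. Thus (5.6) gives $\partial\varphi(x)\subset\Gamma$.

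Conversely, $\varphi\ge\varphi_m$ with equality on $S_m$. So each vector of $K_m$ is a Fréchet subgradient of $\varphi$ at some point of $S_m$. Every disc contains insertions at all $(d_i,d_j)$, and the union of the corresponding crosses is dense in $\Gamma$. Hence $\partial\varphi(x)=\Gamma$ for all $x$.

Outside $\bigcup_{m>k}R_m$ we have $\varphi=\varphi_k$, and so $\nabla\varphi=\nabla\varphi_k$ almost everywhere there. The measure of this union tends to zero, which gives $\nabla_e\varphi\subset D^2$. At least half of each triangle avoids all later rectangles. Therefore every $(d_i,d_j)$ is the gradient of $\varphi$ on a set of positive measure in every disc. This proves (5.5).

Since $\pm1\in D$, we have $\Gamma+\Gamma=[-2,2]^2$. Assertions (i) and (ii) now follow from (5.1) and Corollary 4.2.

*Step 4: the creases rarely cross.* The sets $S_m$ and $S_l+a$ meet exactly when $a\in S_m-S_l$. The latter set is a union of sixteen differences of two sides, each of area at most $2^{-m-l}$. By the Borel–Cantelli lemma, almost every $a$ belongs to only finitely many of the sets $S_m-S_l$. Also, for almost every $a$, no side of any $R_m$ is collinear with a side of any $R_l+a$. For such $a$, the set
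$$Z_a:=\bigcup_{m,l}\big(S_m\cap(S_l+a)\big)$$
is finite.

*Step 5: proof of (iii).* Fix $a$ as in Step 4. By (2.2) and (5.6), the subgradients of $\varphi_k+\varphi_k(\cdot-a)$ at points outside $Z_a$ lie in the compact set $\Gamma+D^2$. At a point of $S_m\cap(S_l+a)$ they lie in $K_m+K_l$ for large $k$. Since $Z_a$ is finite, the principle of Step 3 gives
$$\partial f_a(x)\subset\begin{cases}\Gamma+D^2&\text{if }x\notin Z_a,\\(\Gamma+D^2)\cup(K_m+K_l)&\text{if }x\in S_m\cap(S_l+a).\end{cases}$$
The set $\Gamma+D^2$ is covered by countably many lines. Each cross has arms of length at most $1/2$, so $K_m+K_l$ has area at most $4$. Thus $\partial f_a(x)$ never fills $[-2,2]^2$.

Finally, the right-hand side of (5.3) equals $\Gamma+D^2$ by (5.5). For almost every $a$, Theorem 5.2 puts this set in $\partial f_a(x)$ for almost all $x$. Since $\partial f_a$ has a closed graph, this holds for all $x$. $\triangle$

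Composing $\varphi$ with the projection onto the first two coordinates gives an example in each $\mathbb R^n$, $n\ge2$. For almost every $a$, it makes (4.5) strict everywhere and (5.3) an equality almost everywhere. So the basic sum rule is exact almost everywhere for all Lipschitzian pairs on $\mathbb R^n$ if and only if $n=1$.

The last example shows that "almost every $x$" cannot be replaced by "every $x$" in Corollary 5.3, even on the line.

**Example 5.5 (exceptional points for almost all translations in an interval).** Let $P$ be the set of sums $\sum_{k\ge1}\epsilon_k4^{-k}$ with $\epsilon_k\in\{0,1\}$, and let $Q:=-2P$. These are compact null sets with $P-Q=[0,1]$.

Choose bounded sequences $p_j\notin P$ and $q_j\notin Q$ with cluster sets $P$ and $Q$, respectively. The set $H$ formed by $P$, $Q$, and all $p_j,q_j$ is compact and null. Take $\ell_j\downarrow0$ so that $H+[-2\ell_j,2\ell_j]$ has measure at most $2^{-j}$ and the intervals
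$$I_j:=p_j+[-\ell_j,\ell_j],\qquad J_j:=q_j+[-\ell_j,\ell_j]$$
miss $P$ and $Q$, respectively. Let $\psi$ and $\varphi$ be primitives of the characteristic functions of $\bigcup I_j$ and $\bigcup J_j$.

The set $\bigcup_{k\ge j}\big((I_j-J_k)\cup(I_k-J_j)\big)$ has measure at most $2^{1-j}$. By the Borel–Cantelli lemma, for almost every $a\in[0,1]$ there is $j_0$ such that $I_j\cap(J_k+a)=\emptyset$ for all $j,k\ge j_0$.

Pick $x\in P$ with $x-a\in Q$. A small neighborhood of $x$ meets only those $I_j$ and $J_k+a$ whose indices are at least $j_0$. Hence $0\le f_a'\le1$ almost everywhere near $x$, and $\partial_Cf_a(x)\subset[0,1]$. On the other hand, $1\in\partial\psi(x)$ and $1\in\partial\varphi(x-a)$. Thus (4.5) is strict and (5.4) fails at $x$.
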